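# Independence of the sample mean vector and the sample covariance matrix for exchangeable observations: a characterization of matrix-variate location mixtures of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Geary's theorem, an i.i.d. sample has independent sample mean and sample variance only if it is normal. Bodnar, Mazur and Parolya observed that this independence also holds for a family of dependent and skewed data, the matrix-variate location mixtures of normal distributions (MVLMN). We prove two converses for exchangeable sequences in any dimension. First, if the sample covariance matrix has a nonrandom limit, then independence at four consecutive sample sizes forces the MVLMN model. No moments, densities or symmetry are assumed. Second, the limit need not be assumed nonrandom if independence holds on a set of sample sizes with $\sum 1/n=\infty$, the variances are finite, and the conditional tails satisfy a mild regularity condition. The first proof uses a cumulant identity and a divisibility argument. The second continues the independence relation analytically to sample size zero.

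AMS Classification: 62E10, 62H05, 62H10, 60G09

## 1 Introduction

Exact normal sampling theory rests on the independence of the sample mean vector $\bar{\mathbf x}_n$ and the sample covariance matrix $\mathbf S_n$. For i.i.d. observations this property is available only under normality. Geary (1936) proved this when all moments exist and Lukacs (1942) when the variance is finite. Kawata and Sakamoto (1949) and Zinger (1951) removed the moment assumption.

Dependence changes the picture. Bodnar, Mazur and Parolya (2016) add one random shift to all columns of a normal data matrix. In the resulting MVLMN model the observations may be strongly skewed. Nevertheless, their Proposition 2 shows that $\mathbf S_n$ is Wishart distributed and independent of $\bar{\mathbf x}_n$. Their stochastic representations and high-dimensional limit theorems for $\mathbf l^\top\mathbf S_n^{\pm1}\bar{\mathbf x}_n$ all start from this fact. They remark that independence therefore no longer characterizes normality. This leaves open what it does characterize, and hence which other models their method could reach.

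We study this question for infinite exchangeable sequences. By de Finetti's theorem such a sequence is conditionally i.i.d., but Geary's theorem cannot be applied conditionally. Dependence between $\bar{\mathbf x}_n$ and $\mathbf S_n$ within the mixture components can be cancelled by the mixing, and Section 4 shows that this really happens at any single sample size. Our results show that the cancellation cannot be sustained over several sample sizes. In particular:

> An exchangeable sequence is an MVLMN sequence if and only if $\mathbf S_n$ converges in probability to a constant matrix and $\bar{\mathbf x}_n$ is independent of $\mathbf S_n$ for $n=2,3,4,5$.

Earlier characterizations of normal mixtures impose invariance of the entire joint distribution (Kingman, 1972; Smith, 1981; Diaconis, Eaton and Lauritzen, 1992). Newman (2026) studies when a finite-dimensional marginal, for instance a spherical one, determines an exchangeable sequence. Our hypothesis concerns only two statistics and prescribes neither of their distributions. The idea of eliminating cumulants by comparing sample sizes goes back to Ruben (1975) and Bondesson (1977), who treated i.i.d. samples with a chi-square distributed sample variance.

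Each of our theorems has a side condition, which every MVLMN sequence satisfies. We have not been able to decide whether independence at all sample sizes suffices with no side condition.

Section 2 introduces the model and two preliminary results. The characterizations are proved in Section 3. Section 4 gives examples and Section 5 a summary. The Appendix verifies the tail condition.

## 2 Exchangeable observations and location mixtures of normal distributions

Let $\mathbf x_1,\mathbf x_2,\dots$ be an infinite exchangeable sequence in $\mathbb R^p$. For $n\ge2$ put
$$
\bar{\mathbf x}_n=\frac1n\sum_{i=1}^n\mathbf x_i,\qquad 
\mathbf S_n=\frac1{n-1}\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x}_n)(\mathbf x_i-\bar{\mathbf x}_n)^\top .
$$
There is a random probability measure $\mathcal P$ given which the $\mathbf x_i$ are i.i.d. with law $\mathcal P$ (Kallenberg, 2005, Chapter 1). We write $\mathcal P_{\mathbf l}$ for its image under $\mathbf x\mapsto\mathbf l^\top\mathbf x$.

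We call $(\mathbf x_i)$ an *MVLMN sequence* if $\mathcal P=\mathcal N_p(\boldsymbol\xi,\boldsymbol\Sigma)$ almost surely, with $\boldsymbol\xi$ random and $\boldsymbol\Sigma$ nonrandom and positive semidefinite. Equivalently, for every $n$,
$$
(\mathbf x_1,\dots,\mathbf x_n)\stackrel d=\mathbf Y+\boldsymbol\xi\mathbf 1_n^\top,\qquad 
\mathbf Y\sim\mathcal N_{p,n}(\mathbf 0,\boldsymbol\Sigma\otimes\mathbf I_n)\text{ independent of }\boldsymbol\xi. \tag{1}
$$
This is the model of Bodnar et al. (2016) with $\boldsymbol\xi=\boldsymbol\mu+\mathbf B\boldsymbol\nu$, except that $\boldsymbol\nu$ need not have a density. Under (1), $\bar{\mathbf x}_n$ and $\mathbf S_n$ are independent for every $n$.

**Proposition 1.** *If, for every $\mathbf l$, the law $\mathcal P_{\mathbf l}$ is almost surely normal with nonrandom variance, then $(\mathbf x_i)$ is an MVLMN sequence.*

*Proof.* Almost surely the hypothesis holds for all rational $\mathbf l$ at once. Hence $\mathcal P$ has a covariance matrix, which is nonrandom by polarization. Its characteristic function agrees with the corresponding normal one at rational points, and therefore everywhere. ∎

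It is thus enough to study $X_i=\mathbf l^\top\mathbf x_i$ for a fixed $\mathbf l$. In the proofs we write
$$
P=\mathcal P_{\mathbf l},\qquad \bar X_n=\mathbf l^\top\bar{\mathbf x}_n,\qquad S_n=\mathbf l^\top\mathbf S_n\mathbf l,\qquad Q_n=(n-1)S_n .
$$
The symbol $E_P$ denotes conditional expectation given $P$, and $\mathbb E$ unconditional expectation. The cumulants of $P$, when they exist, are random variables $\mu=\kappa_1,\kappa_2,\kappa_3,\dots$. We put $\sigma^2=\mathbb E\kappa_2$.

The next result shows that independence supplies the moments we need. It adapts the tail recursion known from Zinger's work on independent polynomial statistics (see Kagan, Linnik and Rao, 1973).

**Proposition 2.** *Suppose that the sample mean and the sample variance of $(X_i)$ are independent at sample sizes $n$ and $n+1$, where $n\ge2$. Then $P$ has all moments almost surely, and $\mathbb E|X_1-\mu|^j<\infty$ for every $j$.*

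*Proof.* Consider the residuals $r_j=X_j-\bar X_{n+1}$, $j\le n+1$. Let $r_i$ be the second largest in absolute value. Since the residuals sum to zero, the largest is at most $n|r_i|$ in absolute value. Therefore
$$
\frac{Q_{n+1}}{n(n+1)}\le r_i^2\le\frac{Q_{n+1}}2 .
$$
Deleting $X_i$ changes the mean by $|r_i|/n\ge2\gamma\sqrt{Q_{n+1}}$, where $\gamma>0$ depends only on $n$. The remaining sum of squares is $Q_{n+1}-\frac{n+1}{n}r_i^2\ge Q_{n+1}/4$.

Put $T(r)=\mathbb P(Q_{n+1}>r^2)$. By exchangeability,
$$
T(r)\le\mathbb P\big(Q_{n+1}>r^2,\,|\bar X_{n+1}|>\gamma r\big)+(n+1)\,\mathbb P\big(Q_n>r^2/4,\,|\bar X_n|>\gamma r\big).
$$
Both probabilities factorize, and $Q_n\le Q_{n+1}$. Hence $T(r)\le o(1)\,T(r/2)$ as $r\to\infty$, so $T$ decays faster than every power. Thus $X_1-X_2$ has all moments. The claims follow from Fubini's theorem and Jensen's inequality. ∎

## 3 Characterization theorems

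### 3.1 Independence at four sample sizes

Consider the following conditions. All of them hold under (1).

- **(A1)** $\mathbf S_n$ converges in probability to a nonrandom matrix.
- **(A2)** For one $m\ge2$, $(m-1)\mathbf S_m$ has a possibly singular Wishart distribution with $m-1$ degrees of freedom.
- **(A3)** $\mathbf x_i=\boldsymbol\xi+\boldsymbol\varepsilon_i$, where $\boldsymbol\xi$ is independent of $(\boldsymbol\varepsilon_i)$ and $\bar{\boldsymbol\varepsilon}_n\to\mathbf 0$ in probability.
- **(A4)** Almost surely, $\mathcal P$ is symmetric about some point.

**Theorem 1.** *Let $(\mathbf x_i)$ be exchangeable and satisfy at least one of (A1)–(A4). If $\bar{\mathbf x}_n$ and $\mathbf S_n$ are independent for four consecutive values of $n\ge2$, then $(\mathbf x_i)$ is an MVLMN sequence.*

*Proof.* By Proposition 2, every polynomial in the variables $X_i-\mu$ or in $\kappa_2,\kappa_3,\dots$ is integrable. We may therefore expand $e^{i\theta(\bar X_n-\mu)}$ to second order in $\theta$ under the expectations below. The factor $e^{i\theta\mu}$ is never expanded, so no moment of $\mu$ is needed. Throughout, $n$ ranges over the four given sample sizes and $\theta\to0$.

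*Step 1: $\kappa_2$ is nonrandom.* Let $C(\tau)=\sum_{r\ge2}\kappa_r\tau^r/r!$. Since $S_n$ is the average of the quantities $(X_i-X_j)^2/2$, $i\ne j$, we have the identities of formal power series
$$
E_Pe^{n\tau(\bar X_n-\mu)}=e^{nC(\tau)},\qquad E_P\big[S_ne^{n\tau(\bar X_n-\mu)}\big]=C''(\tau)e^{nC(\tau)}. \tag{2}
$$
Independence gives $\mathbb E[(S_n-\sigma^2)e^{i\theta\bar X_n}]=0$. With $\tau=i\theta/n$ and $\delta=\kappa_2-\sigma^2$, this becomes
$$
\mathbb E[\delta e^{i\theta\mu}]+\frac1n\mathbb E\Big[\Big(i\theta\kappa_3-\frac{\theta^2}2\delta\kappa_2\Big)e^{i\theta\mu}\Big]-\frac{\theta^2}{2n^2}\mathbb E[\kappa_4e^{i\theta\mu}]=O(|\theta|^3).
$$
This holds for at least three values of $n$, so the coefficients of $1$, $1/n$ and $1/n^2$ are each $O(|\theta|^3)$. Consequently,
$$
\mathbb E\kappa_4=0,\qquad \mathbb E[\kappa_3e^{i\theta\mu}]=-\frac{i\theta}2\operatorname{Var}(\kappa_2)+o(\theta). \tag{3}
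$$
In particular, $\mathbb E\kappa_3=0$. Each side condition now gives $\operatorname{Var}(\kappa_2)=0$.

- Under (A1), use $S_n\to\kappa_2$ almost surely.
- Under (A2), $\mathbb ES_m^2=\frac{m+1}{m-1}\sigma^4$. Compare this with $E_PS_m^2=\kappa_4/m+\frac{m+1}{m-1}\kappa_2^2$ and use $\mathbb E\kappa_4=0$.
- Under (A3), $\mu=\mathbf l^\top\boldsymbol\xi$, while $\kappa_3$ is the limit of the third central sample moments of the $\mathbf l^\top\boldsymbol\varepsilon_i$. They are independent, so $\mathbb E[\kappa_3e^{i\theta\mu}]=0$ in (3).
- Under (A4), $\kappa_3=0$ in (3).

If $\sigma=0$, then $P$ is a point mass and we are done. Otherwise rescale so that $\kappa_2=1$.

*Step 2: isolating the first higher cumulant.* Let $k\ge3$ and assume that $\kappa_r=0$ almost surely for $3\le r<k$. We show that $\kappa_k=0$.

Let $\mathbf u\sim\mathcal N_n(\mathbf 0,\mathbf I_n-n^{-1}\mathbf 1_n\mathbf 1_n^\top)$ be independent of the data. Since $\sum_ju_j=0$, we have, as formal power series in $(\tau,z)$,
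$$
E_P\exp\Big\{n\tau(\bar X_n-\mu)-\frac{n\tau^2}2+z\sum_ju_jX_j-\frac{z^2\|\mathbf u\|^2}2\Big\}
=\exp\Big\{\sum_{r\ge k}\frac{\kappa_r}{r!}\sum_j(\tau+zu_j)^r\Big\}. \tag{4}
$$
Write $[z^j]$ for coefficient extraction and define
$$
L_n=\frac{(2k-2)!}{E_{\mathbf u}\sum_ju_j^{2k-2}}\;E_{\mathbf u}[z^{2k-2}]\exp\Big\{z\sum_ju_jX_j-\frac{z^2\|\mathbf u\|^2}2\Big\}.
$$
The law of $\mathbf u$ is invariant under orthogonal maps of $\mathbf 1_n^\perp$, so $L_n$ is a polynomial in $Q_n$.

Up to total degree $2k$, the only nonlinear term on the right of (4) is the square of the term $r=k$. Extracting $z^{2k-2}$ and averaging over $\mathbf u$ gives
$$
E_P\big[L_ne^{n\tau(\bar X_n-\mu)-n\tau^2/2}\big]=\kappa_{2k-2}+\tau\kappa_{2k-1}+\tau^2\Big(\frac{\kappa_{2k}}2+\gamma_n\kappa_k^2\Big)+O(\tau^3), \tag{5}
$$
where
$$
\gamma_n=\frac{(2k-2)!}{2(k!)^2}\cdot\frac{E_{\mathbf u}[\tau^2]\big(\sum_j(\tau+u_j)^k\big)^2}{E_{\mathbf u}\sum_ju_j^{2k-2}} .
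$$
With $1$ in place of $L_n$, the left side of (5) is $1+O(\tau^3)$. Also $\mathbb EL_n=\mathbb E\kappa_{2k-2}$.

Independence gives $\mathbb E[(L_n-\mathbb EL_n)e^{i\theta\bar X_n}]=0$. Put $\tau=i\theta/n$ and multiply by $n^2$ to obtain
$$
n^2\,\mathbb E\big[(\kappa_{2k-2}-\mathbb E\kappa_{2k-2})e^{i\theta\mu}\big]+in\theta\,\mathbb E[\kappa_{2k-1}e^{i\theta\mu}]-\theta^2\,\mathbb E\Big[\Big(\frac{\kappa_{2k}}2+\gamma_n\kappa_k^2\Big)e^{i\theta\mu}\Big]=O(|\theta|^3).
$$
The third difference $\Delta^3$ over the four sample sizes annihilates quadratic polynomials in $n$. Applying it, dividing by $\theta^2$ and letting $\theta\to0$, we get
$$
(\Delta^3\gamma_n)\,\mathbb E\kappa_k^2=0. \tag{6}
$$

*Step 3: $\Delta^3\gamma_n$ never vanishes.* Let $(U,U')$ be standard bivariate normal with correlation $\rho$, and set
$$
G_k(\rho)=[\tau^2]\,E(\tau+U)^k(\tau+U')^k .
$$
The ratio defining $\gamma_n$ is unchanged if the $u_j$ are scaled to unit variance. Their correlation is $-1/N$, where $N=n-1$. Hence
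$$
\gamma_n=c_k\big\{G_k(1)+NG_k(-1/N)\big\},
$$
with $c_k>0$ independent of $n$.

We have $(\tau+U)(\tau+U')=(\tau+A)^2-B^2$, where $A$ and $B$ are independent centered normal variables with variances $(1+\rho)/2$ and $(1-\rho)/2$. Their moment generating functions give
$$
\sum_k G_k(\rho)\frac{x^k}{k!}=x(1-\rho x-x)^{-3/2}(1-\rho x+x)^{-1/2}
=\sum_{j\ge0}\frac{a_jx^{j+1}}{(1-\rho x)^{j+2}},
$$
where $\sum_ja_jy^j=(1+y)(1-y^2)^{-3/2}$. The binomial series shows that
$$
d_j:=\frac{a_j}{j+1}=\binom{2i}{i}4^{-i},\qquad i=\lceil j/2\rceil .
$$
It follows that $G_k=k\cdot k!\,g$ with
$$
g(\rho)=\sum_{j=0}^{k-1}\binom{k-1}{j}d_j\,\rho^{k-1-j}.
$$
Thus $g$ is monic of degree $k-1$ and has coefficients in $\mathbb Z[1/2]$. With $\Psi(M)=Mg(-1/M)$, it remains to prove that
$$
\Psi(N+3)-3\Psi(N+2)+3\Psi(N+1)-\Psi(N)\ne0\qquad(N\ge1). \tag{7}
$$

Let $q$ be an odd prime and $\operatorname{ord}_q$ the $q$-adic valuation. If $q\nmid M$, then $\operatorname{ord}_q\Psi(M)\ge0$. If $q\mid M$, the leading term $\pm M^{2-k}$ has strictly the smallest valuation, so
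$$
\operatorname{ord}_q\Psi(M)=-(k-2)\operatorname{ord}_qM<0 .
$$
There are three cases.

- Let $N\ge2$. The two odd numbers among $N,\dots,N+3$ are coprime and exceed $1$, so one of them has a prime factor $q\ge5$. This prime divides exactly one of the four numbers. Hence exactly one term in (7) has negative valuation.
- Let $N=1$ and $k\ge4$. For $q=3$, only the term $3\Psi(3)$ has negative valuation.
- Let $N=1$ and $k=3$. Then $\Psi(M)-1/M$ is affine in $M$, and (7) equals $-1/4$.

This proves (7). By (6), $\kappa_k=0$ almost surely. By induction, all cumulants of $P$ of order at least three vanish. The normal law is determined by its moments, so $P=\mathcal N(\mu,\sigma^2)$. Proposition 1 completes the proof. ∎

With (A2), Theorem 1 is a direct converse to Proposition 2 of Bodnar et al. (2016). No other exchangeable model has both the Wishart property and the independence on which their representations rest. With (A3), it covers random-effects models with arbitrary exchangeable errors, including errors with a random scale or shape.

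### 3.2 Independence at infinitely many sample sizes

We now drop (A1)–(A4). Formula (3) shows the difficulty: randomness of $\kappa_2$ can be offset by correlation between the conditional mean and the conditional skewness. We replace the expansion at the origin by a global argument.

For a law $P$ on $\mathbb R$, $\tau\in\mathbb R$ and $s>0$, define
$$
K(\tau,s)=\log\int e^{\tau y-sy^2/2}P(dy),\qquad P_{\tau,s}(dy)=e^{\tau y-sy^2/2-K(\tau,s)}P(dy).
$$
Primes denote derivatives in $\tau$. Thus $K'$ and $K''$ are the mean and the variance of $P_{\tau,s}$. One always has $K''=O(\tau^2)$ as $|\tau|\to\infty$, by (9) below. Our condition asks for slightly more.

- **(B)** For every $\mathbf l$ there is an $s>0$ such that, for $P=\mathcal P_{\mathbf l}$, almost surely $K''(\tau,s)=o(\tau^2)$ as $|\tau|\to\infty$.

**Proposition 3.** *The relation $K''(\tau,s)=o(\tau^2)$ holds in each of the following cases.*

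*(a) $P$ has a density $f$, the function $\log f(y)-Cy^2/2$ is concave, and $s>C$.*

*(b) Both $r^{-2}\log P([r,\infty))$ and $r^{-2}\log P((-\infty,-r])$ converge in $[-\infty,0)$ as $r\to\infty$.*

The proof is in the Appendix.

**Theorem 2.** *Let $(\mathbf x_i)$ be exchangeable with $\mathbb E\|\mathbf x_1\|^2<\infty$. Suppose that $\bar{\mathbf x}_n$ and $\mathbf S_n$ are independent for all $n$ in a set $\mathcal I$ with $\sum_{n\in\mathcal I}1/n=\infty$.*

*(a) With $\boldsymbol\Sigma=\mathbb E\mathbf S_2$, for every $\mathbf l$,*
$$
\mathbb E\log\int e^{\mathbf l^\top\mathbf x}\,\mathcal P(d\mathbf x)=\mathbf l^\top\mathbb E\mathbf x_1+\tfrac12\mathbf l^\top\boldsymbol\Sigma\mathbf l. \tag{8}
$$

*(b) If (B) holds, then $(\mathbf x_i)$ is an MVLMN sequence.*

*Proof.* We have
$$
\frac{\tau^2}{2s}-K=-\log\int e^{-s(y-\tau/s)^2/2}\,dP=\log\int e^{s(y-\tau/s)^2/2}\,dP_{\tau,s}.
$$
Jensen's inequality, applied to both integrals, gives
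$$
\frac s2\Big\{K''+\Big(K'-\frac\tau s\Big)^2\Big\}\le\frac{\tau^2}{2s}-K\le\frac s2\int\Big(y-\frac\tau s\Big)^2dP. \tag{9}
$$
Direct differentiation gives the Hopf–Cole equation (Hopf, 1950)
$$
\partial_sK=-\tfrac12(K''+K'^2). \tag{10}
$$
Let $m_2=\int y^2dP$, which is integrable. On compact subsets of $\{s>0\}$, the quantities $|K|$, $K'^2$, $K''$ and $|\partial_sK|$ are bounded by a constant multiple of $1+m_2$. This justifies the differentiations under $\mathbb E$ below.

*Step 1: continuation in the sample size.* The passage to sample size zero is a rigorous instance of the replica method (Mézard, Parisi and Virasoro, 1987). For $\operatorname{Re}z\ge0$, put
$$
w_z(\tau,s)=\mathbb Ee^{zK(\tau,s)},\qquad a_z(\tau,s)=\mathbb E\big[K''(\tau,s)e^{zK(\tau,s)}\big].
$$
For an integer $n\ge2$,
$$
w_n=\mathbb E\big[e^{n\tau\bar X_n-ns\bar X_n^2/2}\,e^{-sQ_n/2}\big],\qquad 
a_n=\mathbb E\big[e^{n\tau\bar X_n-ns\bar X_n^2/2}\,S_ne^{-sQ_n/2}\big].
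$$
The second formula holds because $S_n$ is unbiased under sampling from $P_{\tau,s}$. By independence,
$$
a_z(\tau,s)\,w_z(0,s)=a_z(0,s)\,w_z(\tau,s) \tag{11}
$$
for $z\in\mathcal I$.

The difference of the two sides, multiplied by $e^{-z\tau^2/(2s)}$, is bounded and holomorphic in $\operatorname{Re}z>0$, and continuous up to the boundary. By Blaschke's theorem, such a function vanishes identically if it vanishes at positive integers whose reciprocals have an infinite sum (Rudin, 1987, Chapter 15). Hence (11) holds for all $\operatorname{Re}z\ge0$.

For real $z\ge0$ we can therefore write
$$
a_z(\tau,s)=\beta_z(s)\,w_z(\tau,s), \tag{12}
$$
with $\beta_z(s)$ continuous in $(z,s)$. Put $\beta=\beta_0$. Then $\mathbb EK''(\tau,s)=\beta(s)$, so $\mathbb EK(\tau,s)$ is a quadratic polynomial in $\tau$ with leading coefficient $\beta(s)/2$.

For $z>0$, equations (10) and (12) give
$$
\partial_sw_z=-\frac1{2z}w_z''+\frac{1-z}2\beta_z(s)\,w_z .
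$$
After an integrating factor is removed, this is the heat equation in the time variable $-s$. By Widder (1944), a nonnegative solution of the heat equation that is continuous at the initial time is the Gaussian convolution of its initial values. Thus, for $0<h<s$ and $Z\sim\mathcal N(0,1)$,
$$
E_Z\,w_z\big(\sqrt{h/z}\,Z,\,s\big)=w_z(0,s-h)\exp\Big\{\frac{1-z}2\int_{s-h}^s\beta_z(t)\,dt\Big\}. \tag{13}
$$

*Step 2: averages at infinity.* Fix $s>0$. For $|\tau|\ge1$ put
$$
v=\frac{2K}{\tau^2},\qquad c=\frac{K'}\tau,\qquad\eta=c-v,\qquad D=\tau\partial_\tau .
$$
Then $Dv=2\eta$ and $Dc=K''-c$. By (9),
$$
v\le\frac1s,\qquad\Big(c-\frac1s\Big)^2\le\frac1s\Big(\frac1s-v\Big),\qquad\liminf_{|\tau|\to\infty}v\ge0, \tag{14}
$$
and $|v|\le C_s(1+m_2)$. Define the logarithmic average
$$
M_TF=\frac1{2T}\int_{1\le|\tau|\le e^T}F(\tau)\,\frac{d\tau}{|\tau|}.
$$
By (14), the laws of $(v,c)$ under $\mathbb EM_T$ are tight as $T\to\infty$. Let $\langle\cdot\rangle$ denote expectation under a subsequential weak limit. This limit is supported in $[0,1/s]\times[0,2/s]$. For $\lambda>0$, (14) also shows that $e^{\lambda v}$ times any function of polynomial growth in $(v,c)$ is bounded. Continuous functions of this kind therefore pass to the limit.

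Write $\eta_\pm=\max(\pm\eta,0)$. Direct calculation gives
$$
\begin{aligned}
D(e^{\lambda v})&=2\lambda\eta\,e^{\lambda v},\\
D(\eta e^{\lambda v})&=(2\lambda\eta^2+K''-v-3\eta)\,e^{\lambda v},\\
D(\eta_-^3e^{\lambda v})&=\big\{-2\lambda\eta_-^4-3\eta_-^2(K''-c+2\eta_-)\big\}e^{\lambda v}\le(-2\lambda\eta_-^4+3c\,\eta_-^2)\,e^{\lambda v}.
\end{aligned}
$$
The last inequality uses $K''\ge0$. Now $M_T(DF)=O(1/T)$ whenever $F$ is bounded. Moreover, (12) gives $\mathbb E[K''e^{\lambda v}]=\beta_{2\lambda/\tau^2}(s)\,\mathbb Ee^{\lambda v}$, and $\beta_{2\lambda/\tau^2}(s)\to\beta(s)$. With $\langle F\rangle_\lambda=\langle Fe^{\lambda v}\rangle/\langle e^{\lambda v}\rangle$, we obtain
$$
\langle\eta\rangle_\lambda=0,\qquad 
2\lambda\langle\eta^2\rangle_\lambda=\langle v\rangle_\lambda-\beta(s),\qquad 
\langle\eta_-^4\rangle_\lambda\le\frac3{s\lambda}\langle\eta_-^2\rangle_\lambda. \tag{15}
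$$
Letting $\lambda\downarrow0$ gives $\langle v\rangle=\beta(s)$.

The left side of (13) equals $E_Z\mathbb E\exp\{hZ^2v(\sqrt{h/z}\,Z)/2\}$, where $v(\tau)=2K(\tau,s)/\tau^2$ for $\tau\neq0$. The integrand is at most $e^{hZ^2/(2s)}$, which is integrable. Put $z=e^{-2r}$ and average over $r\in[0,T]$. For fixed $|Z|$, averaging also over the sign of $Z$ reproduces $M_T$ up to $O(1/T)$. Dominated convergence yields
$$
\big\langle(1-hv)^{-1/2}\big\rangle=\exp\Big\{\frac12\int_{s-h}^s\beta(t)\,dt\Big\},\qquad0<h<s. \tag{16}
$$
Since $s$ was arbitrary, $\beta$ is real analytic on $(0,\infty)$.

*Step 3: a second formula for $\beta$.* This is the only step that uses (B) directly. Take $s$ as in (B), fix $h>0$, and put
$$
\tilde\tau=\tau+hK'(\tau,s),\qquad\tilde K=K(\tau,s)+\frac h2K'(\tau,s)^2 .
$$
The map $\tau\mapsto\tilde\tau$ is an increasing bijection of $\mathbb R$, and $d\tilde K/d\tilde\tau=K'(\tau,s)$. By Jensen's inequality,
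$$
K(\tilde\tau,s+h)-\tilde K=\log\int e^{-h(y-K')^2/2}\,dP_{\tau,s}\in\big[-hK''/2,\,0\big]. \tag{17}
$$
Set $\tilde v=2\tilde K/\tilde\tau^2$ and $\tilde c=c/(1+hc)$. Almost surely, for large $|\tau|$, the ratio $\tilde\tau/\tau=1+hc$ is bounded above and away from zero. By (B) and (17), $2K(\tilde\tau,s+h)/\tilde\tau^2=\tilde v+o(1)$. Furthermore,
$$
\tilde v\,d\log|\tilde\tau|=\tilde c\,d\log|\tilde\tau|-\tfrac12d\tilde v=\tilde c\,d\log|\tau|+\frac{hc\,dc}{(1+hc)^2}-\tfrac12d\tilde v .
$$
The last two terms are differentials of bounded functions. Hence, almost surely,
$$
M_T\Big[\frac{2K(\tau,s+h)}{\tau^2}\Big]-M_T\Big[\frac{c_+}{1+hc_+}\Big]\longrightarrow0 .
$$
Both averages are bounded by a multiple of $1+m_2$, so we may take expectations. Since $\mathbb EK(\cdot,s+h)$ is quadratic,
$$
\beta(s+h)=\Big\langle\frac c{1+hc}\Big\rangle. \tag{18}
$$

*Step 4: the limit law is degenerate.* By analyticity, (18) also holds for small negative $h$. Substituting it into (16) gives, for small $h>0$,
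$$
\big\langle(1-hv)^{-1/2}\big\rangle=\exp\Big\{\sum_{j\ge1}\frac{\langle c^j\rangle}{2j}h^j\Big\}.
$$
This is the identity of Cifarelli and Regazzini (1990) for the mean of a Dirichlet process with total mass $1/2$. We need only compare its coefficients. They are nonnegative, and those of $(1-x)^{-1/2}$ are at most one. Therefore $\langle c^j\rangle\le2j\langle v^j\rangle$ for $j\ge1$. Summing the exponential series gives $\langle e^{\lambda c}\rangle\le1+2\lambda\langle ve^{\lambda v}\rangle$, and so
$$
\langle e^{\lambda\eta}\rangle_\lambda\le1+2\lambda/s .
$$

Let $\lambda\to\infty$. By Markov's inequality, the event $\eta>4\lambda^{-1}\log\lambda$ has probability $O(\lambda^{-3})$ under $\langle\cdot\rangle_\lambda$. Since $\eta$ is bounded and has mean zero by (15),
$$
\langle\eta_-\rangle_\lambda=\langle\eta_+\rangle_\lambda=O(\lambda^{-1}\log\lambda),\qquad\langle\eta_+^2\rangle_\lambda=O(\lambda^{-2}\log^2\lambda).
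$$
Hölder's inequality and the third relation in (15) give
$$
\langle\eta_-^2\rangle_\lambda^3\le\langle\eta_-\rangle_\lambda^2\,\langle\eta_-^4\rangle_\lambda\le\frac3{s\lambda}\langle\eta_-\rangle_\lambda^2\,\langle\eta_-^2\rangle_\lambda .
$$
Thus $\langle\eta^2\rangle_\lambda=O(\lambda^{-3/2}\log\lambda)$. The second relation in (15) now shows that $\langle v\rangle_\lambda\to\beta(s)$.

On the other hand, $\langle v\rangle_\lambda$ converges to the maximum of the support of $v$. This maximum therefore equals the mean $\langle v\rangle$, so $v=\beta(s)$ under $\langle\cdot\rangle$. Then (15) gives $c=\beta(s)$ as well. By (18) and analyticity,
$$
\frac{d\beta}{ds}=-\beta^2\qquad\text{on }(0,\infty). \tag{19}
$$

*Step 5: the limit $s\downarrow0$.* At $\tau=0$, (9) gives $K''+K'^2\le m_2$ and $|K|\le sm_2/2$. By dominated convergence,
$$
\beta(s)\to\sigma^2,\qquad\mathbb EK(0,s)\to0,\qquad\mathbb EK'(0,s)\to\mathbb E\mu,\qquad\mathbb EK'(0,s)^2\to\omega:=\mathbb E\mu^2 .
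$$
Since $K(\tau,s)$ increases as $s\downarrow0$, Step 1 and monotone convergence give
$$
\mathbb EK(\tau,0)=\tau\,\mathbb E\mu+\sigma^2\tau^2/2. \tag{20}
$$
This proves (a) without using (B). In particular, the moment generating function of $P$ is almost surely finite everywhere, and $K'$ and $K''$ converge almost surely as $s\downarrow0$. Put
$$
Y(\tau)=K(\tau,0)-\sigma^2\tau^2/2,\qquad e(\tau)=\mathbb EY'(\tau)^2,
$$
so that $Y(0)=0$ and $Y'(0)=\mu$.

By (10), $\mathbb EK'(\tau,s)^2$ is a polynomial in $\tau$ of degree at most two, with $\tau^2$-coefficient $-d\beta/ds$. By (19), the nonnegative function $\mathbb E(K'(\tau,s)-\beta(s)\tau)^2$ is therefore affine in $\tau$, and hence constant. Fatou's lemma gives
$$
e(\tau)\le\omega\quad\text{for all }\tau,\qquad e(\tau)\to\omega\quad\text{as }\tau\to0. \tag{21}
$$

Fatou's lemma also gives $\mathbb EK''(\tau,0)\le\sigma^2$. By (20), $\int_{-t}^t(t-|\tau|)\,\mathbb EK''(\tau,0)\,d\tau=\sigma^2t^2$, so equality holds for almost every $\tau$. For such $\tau$, Scheffé's lemma shows that $K''(\tau,s)\to K''(\tau,0)$ in $L^1$. Let $s\downarrow0$ in (11) with $z=i\theta$. Since $K(0,0)=0$, we obtain $\mathbb E[Y''(\tau)e^{i\theta Y(\tau)}]=0$ for all real $\theta$. That is,
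$$
\mathbb E\big[Y''(\tau)\mid Y(\tau)\big]=0\qquad\text{for almost every }\tau. \tag{22}
$$

*Step 6: conclusion.* If $\omega=0$, then $Y=0$ by (21). Suppose that $\omega>0$ and let $\tau>0$. By (21), $\mathbb EY^2\le\omega\tau^2$. By (22) and $Y''\ge-\sigma^2$, for almost every $\tau$ we have $\mathbb E|YY''|\le2\sigma^2\tau\sqrt\omega$ and $\mathbb E[YY'']=0$. Fubini's theorem now gives
$$
H(\tau):=\mathbb E[YY']=\int_0^\tau e(t)\,dt,\qquad R(\tau):=\mathbb EY^2=2\int_0^\tau H(t)\,dt .
$$
Both functions are positive, and $H^2/R\to\omega$ as $\tau\downarrow0$. The Cauchy–Schwarz inequality gives $H^2\le eR$. Hence, almost everywhere,
$$
\Big(\frac{H^2}R\Big)'=\frac{2H(eR-H^2)}{R^2}\ge0 .
$$
It follows that $\omega\le H^2/R\le e\le\omega$. Thus $e=\omega$, $H=\omega\tau$ and $R=\omega\tau^2$, and so $\mathbb E(\tau Y'-Y)^2=0$.

Almost surely, then, $Y(\tau)=\mu\tau$ for $\tau>0$, and by analyticity for all $\tau$. Hence $P=\mathcal N(\mu,\sigma^2)$. Proposition 1 completes the proof. ∎

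Theorem 2 applies, for example, when $\mathcal I$ is an arithmetic progression or the set of primes. Part (a) already rules out conditional tails heavier than Gaussian. This leads to a simple sufficient condition.

**Corollary 1.** *In Theorem 2, condition (B) may be replaced by the following: for every $\mathbf l$, the quantity $r^{-2}\log\mathcal P_{\mathbf l}([r,\infty))$ almost surely has a limit in $[-\infty,0]$ as $r\to\infty$. The limit may be random.*

*Proof.* For all $M,\tau>0$ we have $K(\tau,0)\ge M\tau^2+\log P([M\tau,\infty))$. On the event that the limit is zero, it follows that $K(\tau,0)/\tau^2\to\infty$. But $(K(\tau,0)-\mu\tau)/\tau^2$ is nonnegative and has mean $\sigma^2/2$ by (20). Fatou's lemma shows that this event is null. Applying the same argument to $-\mathbf l$, we obtain (B) from Proposition 3(b). ∎

**Corollary 2.** *If $\mathbb Ee^{\epsilon\|\mathbf x_1\|}<\infty$ for some $\epsilon>0$, then Theorem 2 and Corollary 1 hold for every infinite set $\mathcal I$.*

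*Proof.* By exchangeability, $\operatorname{Cov}(\bar X_n^a,S_n^b)$ is a rational function of $n$ for all positive integers $a$ and $b$. It vanishes on $\mathcal I$, and hence for all $n\ge2$.

Let $\zeta$ be an independent symmetric sign. The vector $(\bar X_n,\zeta\sqrt{S_n})$ has a moment generating function near the origin, and its moments are those of the product of its marginal laws. Its coordinates are therefore independent. So $\bar X_n$ and $S_n$ are independent for all $n$, which is all that the proof of Theorem 2 uses. ∎

## 4 Examples

The following examples show that a single sample size $n_0\ge2$ is not enough, in contrast with the i.i.d. case. They are univariate. Appending independent normal coordinates gives examples in every dimension.

**Example 1 (random variance).** Let $V$ be uniform on $(1,2)$ and let $\xi\mid V\sim\mathcal N(0,(2-V)/n_0)$. Take $P=\mathcal N(\xi,V)$. Given $V$, the mean $\bar X_{n_0}$ has law $\mathcal N(0,2/n_0)$ and is independent of $S_{n_0}$. Since this law does not involve $V$, the two statistics are also independent unconditionally. The sequence satisfies (A4) and (B), but it is not an MVLMN sequence.

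**Example 2 (non-normal conditional law).** Let $\phi$ be the standard normal density. For $u\in[0,2\pi)$ put
$$
P_u(dy)=Z(u)^{-1}\phi(y)\big\{1+\tfrac12\cos(y+u)\big\}\,dy,
$$
where $Z(u)$ is the normalizing constant. Draw $u$ with density proportional to $Z(u)^{n_0}$. The density of $(X_1,\dots,X_{n_0})$ is then proportional to
$$
\prod_{i=1}^{n_0}\phi(x_i)\int_0^{2\pi}\prod_{i=1}^{n_0}\big\{1+\tfrac12\cos(x_i+u)\big\}\,du .
$$
The integral is unchanged by a common shift of the $x_i$. Hence $\bar X_{n_0}$ is exactly $\mathcal N(0,1/n_0)$ distributed and is independent of all residuals. Condition (B) holds, yet no $P_u$ is normal.

## 5 Summary

Among exchangeable sequences whose sample covariance matrix has a nonrandom limit, independence of $\bar{\mathbf x}_n$ and $\mathbf S_n$ at four consecutive sample sizes characterizes the MVLMN model, with no further assumption. Without the condition on the limit, the characterization holds for sets of sample sizes with $\sum1/n=\infty$, under finite variances and condition (B). Within these classes, the model of Bodnar et al. (2016) plays the role that the normal distribution plays for independent observations.

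Three questions remain open here. We do not know whether (B) can be removed, whether some finite set of sample sizes suffices in Theorem 2, or whether four is the smallest possible number in Theorem 1.

## 6 Appendix

**Proof of Proposition 3.** (a) The law $P_{\tau,s}$ is strongly log-concave with parameter $s-C$. Such a law has variance at most $1/(s-C)$ (Brascamp and Lieb, 1976).

(b) By symmetry it suffices to let $\tau\to+\infty$. Write the limit for the right tail as $-a/2$ with $a\in(0,\infty]$, and put $\alpha=1/(s+a)$.

In the integral defining $K$, the region $y\le\epsilon\tau$ contributes at most $e^{\epsilon\tau^2}$, and the region $y\ge2\tau/s$ at most one. For $0<x<x'$, the hypothesis gives
$$
\tau^{-2}\log P([x\tau,x'\tau))\to-ax^2/2 .
$$
Also $\liminf K/\tau^2\ge0$, because some bounded interval has positive mass. Partitioning the remaining region into finitely many intervals and refining the partition, we obtain
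$$
\frac{K(\tau,s)}{\tau^2}\to\max_{x\ge0}\Big\{x-\frac{(s+a)x^2}2\Big\}=\frac\alpha2,
$$
where the limit is zero if $a=\infty$. For fixed $\epsilon\in(0,1)$ it follows that
$$
\log\int e^{\pm\epsilon\tau(y-\alpha\tau)}\,dP_{\tau,s}=K((1\pm\epsilon)\tau,s)-K(\tau,s)\mp\epsilon\alpha\tau^2=\Big(\frac{\alpha\epsilon^2}2+o(1)\Big)\tau^2 .
$$
By Markov's inequality, for large $\tau$ and all $r>0$,
$$
P_{\tau,s}\big(|y-\alpha\tau|>(\alpha+1)\epsilon\tau+r\big)\le2e^{-\epsilon\tau r}.
$$
Thus $\limsup K''/\tau^2\le(\alpha+1)^2\epsilon^2$. Let $\epsilon\downarrow0$. ∎

## References

Bodnar, T., Mazur, S. and Parolya, N. (2016). Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. arXiv:1602.05522.

Bondesson, L. (1977). The sample variance, properly normalized, is $\chi^2$-distributed for the normal law only. *Sankhyā A*, 39, 303–304.

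Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18, 429–442.

Diaconis, P., Eaton, M. L. and Lauritzen, S. L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 19, 289–315.

Geary, R. C. (1936). The distribution of "Student's" ratio for non-normal samples. *Supplement to the Journal of the Royal Statistical Society*, 3, 178–184.

Hopf, E. (1950). The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Communications on Pure and Applied Mathematics*, 3, 201–230.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

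Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kawata, T. and Sakamoto, H. (1949). On the characterisation of the normal population by the independence of the sample mean and the sample variance. *Journal of the Mathematical Society of Japan*, 1, 111–115.

Kingman, J. F. C. (1972). On random sequences with spherical symmetry. *Biometrika*, 59, 492–494.

Lukacs, E. (1942). A characterization of the normal distribution. *Annals of Mathematical Statistics*, 13, 91–93.

Mézard, M., Parisi, G. and Virasoro, M. A. (1987). *Spin Glass Theory and Beyond*. World Scientific.

Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Ruben, H. (1975). A further characterization of normality through the sample variance. *Sankhyā A*, 37, 72–81.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.

Smith, A. F. M. (1981). On random sequences with centred spherical symmetry. *Journal of the Royal Statistical Society B*, 43, 208–209.

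Widder, D. V. (1944). Positive temperatures on an infinite rod. *Transactions of the American Mathematical Society*, 55, 85–95.

Zinger, A. A. (1951). On independent samples from normal populations. *Uspekhi Matematicheskikh Nauk*, 6(5), 172–175.
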